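# A Short Proof of the Error Bounds for Multilinear Low-Rank Heterogeneous Autoregression

Claude

*Autonomous unpublished manuscript*

**Abstract:** Low-rank tensor structures allow heterogeneous autoregressive models to be fitted to many assets at once. For a stable model with known Tucker ranks, driven by independent sub-Gaussian variables, Yuan, Lu, Li, Wan and Zhou gave non-asymptotic bounds on the estimation and prediction errors of least squares. This paper presents a short, self-contained proof of their theorem. The normalized estimation error is placed in a fixed polytope, after which one tail inequality and one union bound complete the argument. All constants are explicit. They are absolute, except for one constant in the probability bound, which is inversely proportional to the lag order. We prove that this exception is necessary: the theorem is false if every constant is required to be independent of the lag order.

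*Key words and phrases:* Convex hull, Heterogeneous autoregressive model, Least squares, Non-asymptotic property, Tucker decomposition.

## 1. Introduction

The heterogeneous autoregressive (HAR) model of Corsi (2009) predicts realized volatility from its daily, weekly and monthly averages. With many assets, its vector version has too many parameters, and fixed averaging weights may be restrictive. Yuan et al. (in press) addressed both problems by arranging the coefficients in a fourth-order tensor of low Tucker ranks. Their main result, Theorem 1, bounds the least squares estimation error by a multiple of $\sqrt{d_{\mathcal M}/T}$, where $d_{\mathcal M}$ is the number of parameters and $T$ is the sample size.

Their proof is prepared by three lemmas. The first covers and discretizes the set of low-rank tensors, the second establishes restricted strong convexity and smoothness, and the third gives a deviation bound for the errors. This is the established route for such models. For example, Wang et al. (2021) controlled the design by the Hanson–Wright inequality and the error term by a separate martingale argument, and the streamlined treatment of Ziemann et al. (2023) keeps a similar division. Discretization needs particular care for tensors, since the difference between a low-rank tensor and a nearby net point usually has larger ranks.

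This paper replaces these separate steps by the entrywise concentration of a single finite Gram matrix. Because the Tucker product is multilinear, the low-rank tensors of unit norm lie in a bounded polytope with $\exp\{O(d_{\mathcal M})\}$ vertices. Linear and bilinear forms on a polytope are controlled by their values at the vertices, so there is no approximation remainder to handle. At the vertices, the design term and the error term are both inner products of linear images of the innovations, so one inequality covers both. No separate deviation lemma or smoothness bound is needed. We also prove the tail inequality in full, so that no concentration or covering theorem is quoted.

The individual ingredients have precedents. Enclosing a ball in the scaled convex hull of a net is classical; see Mendelson et al. (2008), and Junge and Lee (2017) for rank-one tensors. Mu et al. (2014) covered Tucker cores in the Frobenius norm and factor matrices in the operator norm. Passing from entrywise control of a Gram matrix to a restricted eigenvalue is familiar from the Lasso (van de Geer and Bühlmann, 2009). The spectral bounds, and the treatment of the error term as a quadratic form, follow the Gaussian analysis of Basu and Michailidis (2015); see Zheng and Raskutti (2019) for sub-Gaussian linear processes. Our tail inequality is a case of the Hanson–Wright inequality, and we prove it by the replacement argument of Ziemann (2025). The contribution here is to combine these ideas into one short argument and to determine how the result depends on the lag order.

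Section 2 describes the model, Section 3 states the results, and Section 4 concludes. All proofs are in the Supplementary Material below, where Sections S1 and S2 contain the entire proof of the main theorem.

Throughout, $\mathcal D_{(i)}$ is the mode-$i$ matricization of a tensor $\mathcal D$, and $\times_i$ is the mode-$i$ product. The Euclidean, Frobenius and operator norms are $\|\cdot\|_2$, $\|\cdot\|_{\rm F}$ and $\|\cdot\|_{\rm op}$. We write $\preceq$ for the positive semidefinite order and $\operatorname{conv}$ for the convex hull.

## 2. Multilinear low-rank tensor HAR model

Let $S$ and $Q$ be the calendar and short temporal orders, and let $P=SQ$ be the lag order. The series $\mathbf y_n\in\mathbb R^N$ satisfies

$$
\mathbf y_n=\sum_{j=1}^P\mathbf A_j\mathbf y_{n-j}+\boldsymbol\varepsilon_n=\mathcal A_{(1)}\mathbf x_n+\boldsymbol\varepsilon_n,\qquad \mathbf x_n=(\mathbf y_{n-1}^\top,\dots,\mathbf y_{n-P}^\top)^\top, \tag{2.1}
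$$

where $\mathcal A\in\mathbb R^{N\times N\times S\times Q}$ and $\mathcal A_{(1)}=(\mathbf A_1,\dots,\mathbf A_P)$. For known positive integers $\mathbf r=(r_1,r_2,r_3,r_4)$, the tensor $\mathcal A$ belongs to

$$
\Theta(\mathbf r)=\{\mathcal B\in\mathbb R^{N\times N\times S\times Q}:\operatorname{rank}(\mathcal B_{(i)})\le r_i,\ 1\le i\le4\}.
$$

The model complexity is $d_{\mathcal M}=r_1r_2r_3r_4+Nr_1+Nr_2+Sr_3+Qr_4$. Write $\mathcal A(z)=\mathbf I_N-\sum_{j=1}^P\mathbf A_jz^j$.

**Assumption 1.** The matrix $\mathcal A(z)$ is invertible for $|z|\le1$, and $\{\mathbf y_n\}$ is the stationary solution of (2.1).

Yuan et al. (in press) write this condition for $|z|<1$. Nothing is lost by including the unit circle, since a root there makes the quantity $\kappa_U$ below infinite and their theorem empty.

## 3. High-dimensional least squares estimation

### 3.1 Estimation and theoretical properties

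Given $\mathbf y_{1-P},\dots,\mathbf y_T$, the ordinary least squares (OLS) estimator is

$$
\widehat{\mathcal A}\in\operatorname*{argmin}_{\mathcal B\in\Theta(\mathbf r)}L(\mathcal B),\qquad L(\mathcal B)=\frac1T\sum_{n=1}^T\|\mathbf y_n-\mathcal B_{(1)}\mathbf x_n\|_2^2 .
$$

**Assumption 2.** We have $\boldsymbol\varepsilon_n=\boldsymbol\Sigma_\varepsilon^{1/2}\boldsymbol\xi_n$, where $\boldsymbol\Sigma_\varepsilon$ is positive definite and the $\boldsymbol\xi_n$ are i.i.d. with independent entries. Each entry $\xi$ has mean zero and variance one, and $\mathbb E e^{t\xi}\le e^{\kappa^2t^2/2}$ for all real $t$.

Unit variance forces $\kappa\ge1$, so $\max(\kappa^2,\kappa^4)=\kappa^4$. Let $\mu_{\min}(\mathcal A)$ and $\mu_{\max}(\mathcal A)$ be the smallest and largest eigenvalues of $\mathcal A^*(z)\mathcal A(z)$ over $|z|=1$, and put

$$
\kappa_L=\lambda_{\min}(\boldsymbol\Sigma_\varepsilon)/\mu_{\max}(\mathcal A),\qquad \kappa_U=\lambda_{\max}(\boldsymbol\Sigma_\varepsilon)/\mu_{\min}(\mathcal A).
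$$

**Theorem 1.** *Let Assumptions 1 and 2 hold. For $T\ge1$ and any real $d\ge d_{\mathcal M}$, set*

$$
\rho=\kappa^2\sqrt{\lambda_{\max}(\boldsymbol\Sigma_\varepsilon)\kappa_U}\sqrt{\frac dT}\qquad\text{and}\qquad c_P=\frac{2^{-38}}{P}.
$$

*Then a minimizer $\widehat{\mathcal A}$ exists, and every minimizer satisfies*

$$
\|\widehat{\mathcal A}-\mathcal A\|_{\rm F}\le\frac{2^{15}\rho}{\kappa_L}
\qquad\text{and}\qquad
\frac1T\sum_{n=1}^T\|\widehat{\mathcal A}_{(1)}\mathbf x_n-\mathcal A_{(1)}\mathbf x_n\|_2^2\le\frac{2^{29}\rho^2}{\kappa_L}, \tag{3.1}
$$

*with probability at least*

$$
1-\exp(-d)-2\exp\{d-c_PT(\kappa_L/\kappa_U)^2\min(\kappa^{-2},\kappa^{-4})\}. \tag{3.2}
$$

*Moreover, the last term of (3.2) can be omitted when*

$$
T\ge c_P^{-1}\kappa^4(\kappa_U/\kappa_L)^2d. \tag{3.3}
$$

Taking $d=Cd_{\mathcal M}$ for any fixed $C\ge1$ gives Theorem 1 of Yuan et al. (in press). The assumptions, the estimator, both error bounds and the form of the probability bound are the same, and no logarithmic factor appears. Their statement denotes all constants by a generic $C$. Here only $c_P$ depends on the model, and Section 3.2 shows that it must.

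**Remark 1.** The proof applies to every $\widehat{\mathcal A}\in\Theta(\mathbf r)$ with $L(\widehat{\mathcal A})\le L(\mathcal A)$. It also covers the third-order tensor HAR model, which is the case $S=r_3=1$.

### 3.2 Dependence on the lag order

One might read the original theorem as asserting that all its constants are independent of $S$ and $Q$. The case $\eta=1$ of the next result shows that this reading is false. The remaining cases show that the power of $P$ in $c_P$ cannot be improved.

**Proposition 1.** *Fix $0<\eta\le1$. There are no constants $C,c>0$ with the following property. For every model satisfying Assumptions 1 and 2 and every $T\ge C\kappa^4(\kappa_U/\kappa_L)^2d_{\mathcal M}$, both bounds in (3.1), with $d=d_{\mathcal M}$ and with $C$ replacing the powers of two, hold with probability at least*

$$
1-\exp(-cd_{\mathcal M})-2\exp\{Cd_{\mathcal M}-cP^{\eta-1}T(\kappa_L/\kappa_U)^2\kappa^{-4}\}.
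$$

*This remains so if only models with $N=S=1$ and standard normal errors are considered.*

The reason is that a filter of length $P$ can isolate a band of roughly $T/P$ Fourier frequencies. The sample is nearly zero on such a band far more often than a lag-free probability bound would allow. Proposition 1 is not used in the proof of Theorem 1.

**Remark 2.** All constants become absolute if $\kappa_U$ is defined through the companion form, as Yuan et al. (2026) do for the analogous quantity in a related model. Let $\mathbf C$ be the companion matrix of (2.1), let $\mathbf C(z)=\mathbf I_{NP}-z\mathbf C$, and put $\widetilde\kappa_U=\lambda_{\max}(\boldsymbol\Sigma_\varepsilon)\max_{|z|=1}\|\mathbf C(z)^{-1}\|_{\rm op}^2$. The first block column of $\mathbf C(z)^{-1}$ is $(1,z,\dots,z^{P-1})^\top\otimes\mathcal A(z)^{-1}$, so $\widetilde\kappa_U\ge P\kappa_U$. Theorem 1 therefore holds with $(\widetilde\kappa_U,2^{-38})$ in place of $(\kappa_U,c_P)$.

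## 4. Conclusion and discussion

This paper derives the OLS error bounds for the stable, sub-Gaussian multilinear low-rank HAR model from one polytope and one tail inequality. It also shows that the probability bound must depend on the lag order.

Two directions remain. First, the numerical constants are not optimized and are too large for practical calibration. Second, we have not treated the projected gradient algorithm or the debiased estimator of Yuan et al. (in press), and it would be useful to know whether their analyses can be shortened as well.

## Supplementary Material

Section S1 proves Theorem 1 from two lemmas, which are stated and proved in Section S2. Section S3 proves Proposition 1.

### S1. Proof of Theorem 1

If (3.3) fails, then (3.2) is negative. It thus suffices to assume (3.3) and obtain probability $1-e^{-d}$.

For a tensor $\mathcal D$, let $\mathbf f_{\mathcal D}\in\mathbb R^{NT}$ stack the vectors $\mathcal D_{(1)}\mathbf x_1,\dots,\mathcal D_{(1)}\mathbf x_T$. Let $\mathbf e$ stack $\boldsymbol\varepsilon_1,\dots,\boldsymbol\varepsilon_T$, and let $\mathbf Y$ stack $\mathbf y_{T-1},\dots,\mathbf y_{1-P}$.

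*Step 1: second moments.* Any finite combination $\sum_k\mathbf a_k^\top\mathbf y_{T-k}$ equals $\sum_j\mathbf b_j^\top\boldsymbol\xi_{T-j}$, where

$$
\sum_j\mathbf b_j^\top z^j=\Big(\sum_k\mathbf a_k^\top z^k\Big)\mathcal A(z)^{-1}\boldsymbol\Sigma_\varepsilon^{1/2}.
$$

On $|z|=1$, the squared singular values of $\mathcal A(z)^{-1}\boldsymbol\Sigma_\varepsilon^{1/2}$ lie in $[\kappa_L,\kappa_U]$. Parseval's identity then gives $\kappa_L\mathbf I\preceq\operatorname{var}(\mathbf Y)\preceq\kappa_U\mathbf I$.

Each $\mathbf x_n$ is a subvector of $\mathbf Y$. Each entry of $\mathbf Y$ occurs in at most $P$ of these subvectors, so the linear map $\mathbf Y\mapsto\mathbf f_{\mathcal D}$ has operator norm at most $\sqrt P\|\mathcal D\|_{\rm F}$. Hence, for nonrandom $\mathcal D$,

$$
T\kappa_L\|\mathcal D\|_{\rm F}^2\le\mathbb E\|\mathbf f_{\mathcal D}\|_2^2\le T\kappa_U\|\mathcal D\|_{\rm F}^2,
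\qquad
\operatorname{var}(\mathbf f_{\mathcal D})\preceq P\kappa_U\|\mathcal D\|_{\rm F}^2\,\mathbf I. \tag{S1}
$$

*Step 2: one union bound.* Let $\mathbb V$ be the finite set in Lemma 1. By (S1) and (3.3), Lemma 2 applies with $s=54d$ to every pair

$$
\mathbf u=\frac{\mathbf f_{\mathcal V}}{\sqrt{\kappa_U}},\qquad
\mathbf w=\frac{\mathbf f_{\mathcal V'}}{\sqrt{P\kappa_U}}\ \text{ or }\ \frac{\mathbf e}{\sqrt{\lambda_{\max}(\boldsymbol\Sigma_\varepsilon)}},\qquad \mathcal V,\mathcal V'\in\mathbb V.
$$

There are at most $2\cdot5^{32d}$ pairs, and $33\sqrt{54}<2^8$. Outside an event of probability at most $4\cdot5^{32d}e^{-54d}\le e^{-d}$, we therefore have, for all $\mathcal V,\mathcal V'\in\mathbb V$,

$$
|\langle\mathbf f_{\mathcal V},\mathbf f_{\mathcal V'}\rangle-\mathbb E\langle\mathbf f_{\mathcal V},\mathbf f_{\mathcal V'}\rangle|\le2^8\kappa^2\kappa_U\sqrt{PTd}\le2^{-11}T\kappa_L,
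\qquad
|\langle\mathbf f_{\mathcal V},\mathbf e\rangle|\le2^8T\rho .
$$

The expressions inside the absolute values are bilinear and linear, so the same bounds hold on $\operatorname{conv}(\mathbb V)$. By Lemma 1, they apply to $\mathcal V=\mathcal V'=\mathcal D/(2^5\|\mathcal D\|_{\rm F})$ for every nonzero $\mathcal D\in\Theta(2\mathbf r)$. Together with (S1), this gives

$$
\|\mathbf f_{\mathcal D}\|_2^2\ge\tfrac12T\kappa_L\|\mathcal D\|_{\rm F}^2,\qquad
|\langle\mathbf f_{\mathcal D},\mathbf e\rangle|\le2^{13}T\rho\|\mathcal D\|_{\rm F}
\qquad\text{for all }\mathcal D\in\Theta(2\mathbf r). \tag{S2}
$$

*Step 3: comparing losses.* If $\mathcal A+\mathcal D\in\Theta(\mathbf r)$, then $\mathcal D\in\Theta(2\mathbf r)$ and

$$
T\{L(\mathcal A+\mathcal D)-L(\mathcal A)\}=\|\mathbf f_{\mathcal D}\|_2^2-2\langle\mathbf f_{\mathcal D},\mathbf e\rangle .
$$

Under (S2), $L$ is coercive on the closed set $\Theta(\mathbf r)$, so it has a minimizer. For $\mathcal D=\widehat{\mathcal A}-\mathcal A$ the left side above is nonpositive, and hence

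$$
\tfrac12\kappa_L\|\mathcal D\|_{\rm F}^2\le T^{-1}\|\mathbf f_{\mathcal D}\|_2^2\le2^{14}\rho\|\mathcal D\|_{\rm F}.
$$

Comparing the outer terms gives the first bound in (3.1). Substituting it on the right gives the second. ∎

### S2. Two useful lemmas

**Lemma 1.** *There is a set $\mathbb V$ of at most $5^{16d_{\mathcal M}}$ tensors, each of Frobenius norm at most one, such that every $\mathcal D\in\Theta(2\mathbf r)$ with $\|\mathcal D\|_{\rm F}\le1$ lies in $2^5\operatorname{conv}(\mathbb V)$.*

*Proof.* In the unit ball $\mathbb B$ of a $k$-dimensional normed space, take a maximal set $\Lambda$ whose points are more than $1/2$ apart. The balls of radius $1/4$ around these points are disjoint and lie in $\frac54\mathbb B$, so $|\Lambda|\le5^k$. Maximality gives $\mathbb B\subset\Lambda+\frac12\mathbb B$. By iteration, each point of $\mathbb B$ equals $\sum_{j\ge0}2^{-j}v_j$ with $v_j\in\Lambda$. Thus $\mathbb B\subset2\operatorname{conv}(\Lambda)$.

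Choose such a set in the Frobenius unit ball of $\mathbb R^{2r_1\times2r_2\times2r_3\times2r_4}$, and in the operator-norm unit ball of each $\mathbb R^{p_i\times2r_i}$, where $(p_1,p_2,p_3,p_4)=(N,N,S,Q)$. The five dimensions add up to at most $16d_{\mathcal M}$. Let $\mathbb V$ consist of all products

$$
\mathcal G\times_1\mathbf U_1\times_2\mathbf U_2\times_3\mathbf U_3\times_4\mathbf U_4 \tag{S3}
$$

with arguments in these five sets. Each has Frobenius norm at most $\|\mathcal G\|_{\rm F}\prod_i\|\mathbf U_i\|_{\rm op}\le1$.

Given $\mathcal D$, let the columns of $\mathbf U_i$ be an orthonormal basis of the column space of $\mathcal D_{(i)}$, padded with zero columns. With $\mathcal G=\mathcal D\times_1\mathbf U_1^\top\cdots\times_4\mathbf U_4^\top$, the tensor $\mathcal D$ has the form (S3) with arguments in the five unit balls. Write each argument as twice a convex combination of the chosen points, and expand by multilinearity. ∎

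**Lemma 2.** *Let $\xi_1,\xi_2,\dots$ be independent variables with the moment properties in Assumption 2. Let $\mathbf u=\sum_j\xi_j\mathbf m_j$ and $\mathbf w=\sum_j\xi_j\mathbf m_j'$ converge in mean square, with nonrandom coefficient vectors of a common length. Suppose that $\mathbb E\|\mathbf u\|_2^2\le T$, $\operatorname{var}(\mathbf u)\preceq P\mathbf I$ and $\operatorname{var}(\mathbf w)\preceq\mathbf I$. Then, for $0<s\le T/P$,*

$$
\mathbb P\big(|\langle\mathbf u,\mathbf w\rangle-\mathbb E\langle\mathbf u,\mathbf w\rangle|>33\kappa^2\sqrt{Ts}\big)\le2e^{-s}.
$$

*Proof.* Let $g,g_1,g_2,\dots$ be standard normal, independent of each other and of the $\xi_j$. We have

$$
\mathbb Ee^{\xi_j^2/(4\kappa^2)}=\mathbb Ee^{g\xi_j/(\sqrt2\kappa)}\le\mathbb Ee^{g^2/4}=\sqrt2,
$$

so $\mathbb E\xi_j^{2k}/k!\le(4\kappa^2)^k/2$ for $k\ge1$. For $|t|\le1/(8\kappa^2)$, summing the exponential series gives $\mathbb Ee^{t\xi_j^2}\le1+t+16\kappa^4t^2$, and hence

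$$
\mathbb Ee^{t(\xi_j^2-1)}\le e^{16\kappa^4t^2}. \tag{S4}
$$

The same holds for $g_j$, with $\kappa=1$.

Truncating both series preserves the hypotheses, and the truncated inner products converge in $L^1$. We may therefore take $\mathbf u=\mathbf M\boldsymbol\xi$ and $\mathbf w=\mathbf M'\boldsymbol\xi$ with finite matrices. The symmetric part $\mathbf H=(h_{ij})$ of $\mathbf M^\top\mathbf M'$ satisfies $\|\mathbf H\|_{\rm F}^2\le T$ and $\|\mathbf H\|_{\rm op}\le\sqrt P$.

Let $\mathbf H_0$ be $\mathbf H$ with its diagonal set to zero, and let $\nu_j$ be the eigenvalues of $\mathbf H_0$. Then $\sum_j\nu_j=0$, $|\nu_j|\le2\sqrt P$ and $\sum_j(h_{jj}^2+\nu_j^2)\le T$. The centered inner product is

$$
X=\sum_jh_{jj}(\xi_j^2-1)+\boldsymbol\xi^\top\mathbf H_0\boldsymbol\xi .
$$

The last term is affine in each $\xi_j$, and $\mathbb Ee^{a\xi_j}\le\mathbb Ee^{a\kappa g_j}$ for all real $a$. Replacing the $\xi_j$ by $\kappa g_j$ one at a time can therefore only increase the moment generating function of that term. After the replacement, rotation invariance gives it the law of $\kappa^2\sum_j\nu_j(g_j^2-1)$. For $|t|\le1/(32\kappa^2\sqrt P)$, the Cauchy–Schwarz inequality and (S4) now yield

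$$
\mathbb Ee^{tX}\le\prod_j\Big\{\mathbb Ee^{2th_{jj}(\xi_j^2-1)}\;\mathbb Ee^{2t\kappa^2\nu_j(g_j^2-1)}\Big\}^{1/2}\le e^{32\kappa^4t^2T}.
$$

Markov's inequality with $t=\pm\sqrt{s/T}/(32\kappa^2)$ bounds each tail by $e^{-33s/32+s/32}=e^{-s}$. ∎

### S3. Proof of Proposition 1

Suppose that such constants exist. Take $N=S=1$, $Q=p$, all ranks equal to one, and standard normal errors. Then $d_{\mathcal M}=p+4$, and the estimator is the unrestricted autoregressive fit $\widehat{\mathbf a}$ of order $p$.

Let the true coefficient be $(a,0,\dots,0)$, and let $a\to0$ with $p$ and $T$ fixed. Then $\kappa_L,\kappa_U\to1$, and the law of the sample converges in total variation to that of Gaussian white noise. After adjusting $C$ and $c$, we obtain for white noise and $T\ge Cp$ that

$$
\mathbb P(R_p>Cp/T)\le e^{-cp}+2\exp(Cp-cTp^{\eta-1}), \tag{S5}
$$

where $R_p=\max\{\|\widehat{\mathbf a}\|_2^2,\ T^{-1}\sum_n(\widehat{\mathbf a}^\top\mathbf x_n)^2\}$.

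Put $\theta=\eta/8$, $m=\lceil2/\theta\rceil$, $K=m\ell$ and $T=\lceil K^{2-4\theta}\rceil$, where the integer $\ell$ is large. Below, $c_1,c_2>0$ and the constants in $O(\cdot)$ do not depend on $\ell$. Let $y_1,\dots,y_{T+K}$ be independent standard normal variables, and set

$$
\mathbf h_p=(y_{p+1},\dots,y_{p+T})^\top,\qquad \mathbf Z=(\mathbf h_0,\dots,\mathbf h_K).
$$

Let $\mathbf v\in\mathbb R^{K+1}$ be the coefficient vector of the polynomial $v(z)=\{(z+\dots+z^\ell)/\ell\}^m$. We derive incompatible bounds on the probability that $\mathbf Z\mathbf v$ is small.

*Step 1: an upper bound.* For all $1\le p\le K$,

$$
\mathbb P(R_p>1/4)\le e^{-c_1\sqrt T}.
$$

For $p\le2^{-38}\sqrt T$, this follows from Theorem 1 with $d=\sqrt T$, since (3.3) holds. For larger $p$, it follows from (S5), since $K/T\to0$ and $Tp^{\eta-1}\ge K^{1+4\theta}$.

Regressing $\mathbf h_p$ on $\mathbf h_{p-1},\dots,\mathbf h_0$ is an autoregressive fit of order $p$. Its residual is $\mathbf Z\mathbf b_p$, where $\mathbf b_p$ lists the negated fitted coefficients, then a one, then zeros. For $p=0$, the residual is $\mathbf h_0$. These residuals are mutually orthogonal, and $\mathbf b_0,\dots,\mathbf b_K$ form a basis of $\mathbb R^{K+1}$.

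The chi-squared probability $\mathbb P(\|\mathbf h_p\|_2^2<3T/4)$ is exponentially small in $T$. By a union bound and Pythagoras' theorem, with probability at least $1-e^{-c_2\sqrt T}$,

$$
\|\mathbf b_p\|_2^2\le2\quad\text{and}\quad\|\mathbf Z\mathbf b_p\|_2^2\ge T/2\qquad\text{for all }0\le p\le K.
$$

Write $\mathbf v=\sum_p\alpha_p\mathbf b_p$. The entries of $\mathbf v$ sum to one, so $\|\mathbf v\|_2^2\ge1/(K+1)$. Since $T\ge K^{3/2}$, on the above event we have

$$
\|\mathbf Z\mathbf v\|_2^2\ge\frac T2\sum_p\alpha_p^2\ge\frac{T\|\mathbf v\|_2^2}{4(K+1)}\ge\frac{T}{4(K+1)^2}>\frac2K .
$$

Consequently,

$$
\mathbb P(\|\mathbf Z\mathbf v\|_2^2\le2/K)\le\exp(-c_2K^{1-2\theta}). \tag{S6}
$$

*Step 2: a lower bound.* Let $J=T+K$. The vector $\mathbf Z\mathbf v$ consists of $T$ entries of a circular filtering of $(y_1,\dots,y_J)$, with gain $|v(e^{i\omega})|\le1$ at frequency $\omega$. For $\pi\ell^{\theta-1}<|\omega|\le\pi$,

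$$
|v(e^{i\omega})|\le\{\pi/(\ell|\omega|)\}^m\le\ell^{-2}.
$$

Let $W$ and $W'$ be the squared norms of the projections of $(y_1,\dots,y_J)$ onto the Fourier frequencies with $|\omega|\le\pi\ell^{\theta-1}$ and onto the remaining frequencies. Parseval's identity gives

$$
\|\mathbf Z\mathbf v\|_2^2\le W+\ell^{-4}W'.
$$

Both frequency sets are symmetric modulo $2\pi$, so the projections are real. Hence $W$ and $W'$ are independent chi-squared variables, and $W$ has $k\le1+J\ell^{\theta-1}=O(K^{1-3\theta})$ degrees of freedom.

By Markov's inequality, $\mathbb P(W'\le2J)\ge1/2$, and $2J\ell^{-4}\le1/K$ for large $\ell$. With $g$ standard normal, it follows that

$$
\mathbb P(\|\mathbf Z\mathbf v\|_2^2\le2/K)\ge\tfrac12\,\mathbb P\{g^2\le1/(kK)\}^k\ge\exp\{-O(K^{1-3\theta}\log K)\}.
$$

This contradicts (S6) as $\ell\to\infty$. ∎

## References

Basu, S. and G. Michailidis (2015). Regularized estimation in sparse high-dimensional time series models. *The Annals of Statistics 43*, 1535–1567.

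Corsi, F. (2009). A simple approximate long-memory model of realized volatility. *Journal of Financial Econometrics 7*, 174–196.

Junge, M. and K. Lee (2017). Generalized notions of sparsity and restricted isometry property. Part I: A unified framework. arXiv:1706.09410.

Mendelson, S., A. Pajor, and N. Tomczak-Jaegermann (2008). Uniform uncertainty principle for Bernoulli and subgaussian ensembles. *Constructive Approximation 28*, 277–289.

Mu, C., B. Huang, J. Wright, and D. Goldfarb (2014). Square deal: Lower bounds and improved relaxations for tensor recovery. *International Conference on Machine Learning*. arXiv:1307.5870.

van de Geer, S. A. and P. Bühlmann (2009). On the conditions used to prove oracle results for the Lasso. *Electronic Journal of Statistics 3*, 1360–1392.

Wang, D., Y. Zheng, and G. Li (2021). High-dimensional low-rank tensor autoregressive time series modeling. arXiv:2101.04276.

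Yuan, H., K. Lu, G. Li, A. T. K. Wan, and Y. Zhou (in press). Heterogeneous autoregressive modeling with flexible cascade structures. *Statistica Sinica*. doi:10.5705/ss.202024.0308.

Yuan, H., K. Lu, L. Li, and G. Li (2026). High-dimensional autoregressive time series modeling for realized volatility matrices. arXiv:2612.43554.

Zheng, L. and G. Raskutti (2019). Testing for high-dimensional network parameters in auto-regressive models. *Electronic Journal of Statistics 13*. arXiv:1812.03659.

Ziemann, I. (2025). An elementary proof of the Hanson–Wright inequality. arXiv:2509.00881.

Ziemann, I., A. Tsiamis, B. Lee, Y. Jedra, N. Matni, and G. J. Pappas (2023). A tutorial on the non-asymptotic theory of system identification. arXiv:2309.03873.
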